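# TIME-DEPENDENT QUANTILES FROM FEW EVALUATIONS PER TIME POINT: LIMITS OF IMPROVEMENT FOR AFFINE AND POLYNOMIAL SIMULATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heimrich, Kohler and Kristl estimate a time-dependent quantile in supremum norm at rate $(\log n/n)^{p/(2p+1)}$ when the output distribution function is $p$-Hölder in time. They obtain a faster rate when an accurate surrogate of the simulator is available. We ask when the exponent $p/(2p+1)$ can be improved without a given surrogate. We keep their conditions on the output distribution and allow $r$ adaptive evaluations at each of $n$ equidistant time points. The simulator is a polynomial in a $d$-dimensional input whose law is known and has a density and all moments. Its coefficients are bounded but need not be continuous in time. For affine simulators, i.i.d. input coordinates and a quantile level other than $1/2$, the exponent is optimal if and only if the input is normal and $d\ge r+4$. In the normal case we find the minimax rate for all $d$ and $r$, including logarithms. For a class of inputs containing the logistic law, the largest possible gain in the exponent is of order $1/d$ for fixed $r$. For compact semialgebraic families of polynomials, a gain is possible whenever $r$ exceeds the dimension of every set of simulators with equal output moments.

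*Key words and phrases:* Characterization of the normal distribution, importance sampling, minimax lower bound, quantile estimation, simulation model.

## 1. Introduction

Let $Z$ be an $\mathbb R^d$-valued random variable with known distribution $\mu$, and let
$$Y_t=m(t,Z)\qquad(t\in[0,1]),$$
where the simulator $m$ is unknown and expensive to evaluate. Inputs $X_t$ that are known affine images of $Z$ are covered by substitution. Write $G_t$ for the distribution function of $Y_t$, fix $\alpha\in(0,1)$, and put
$$q_t=\inf\{y:G_t(y)\ge\alpha\}.$$
We may evaluate $m$ at most $r$ times at each time point $t_k=k/n$, $k=1,\dots,n$. The aim is an estimate $\hat q$ with small error
$$\sup_{t\in[0,1]}|\hat q_t-q_t|.\tag{1.1}$$

Heimrich, Kohler and Kristl (2020), abbreviated HKK, work with this design and take $r=3$ in their experiments. They assume that $t\mapsto G_t(y)$ is Hölder continuous with exponent $p\in(0,1]$. Their Theorem 1 gives the rate $(\log n/n)^{p/(2p+1)}$. Their Theorem 2 improves it by importance sampling, provided that a surrogate approximates $m$ uniformly. To learn such a surrogate by regression, one needs regularity of $m$ itself in $t$.

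That is a much stronger requirement than regularity of $G_t$. Consider the response of a vibrating structure with standard normal excitation,
$$Y_t=a_t+\sum_{i=1}^{d/2}A_i(t)\big(Z_{2i-1}\cos\varphi_i(t)+Z_{2i}\sin\varphi_i(t)\big).\tag{1.2}$$
Its distribution depends only on $a_t$ and the total energy $\sum_iA_i(t)^2$. These may age slowly while the phases, and the division of energy among the modes, change completely between time points. For $r\le d$, the evaluations at one time point do not determine the simulator. We ask whether a good choice of inputs can still improve the rate.

### 1.1. Main results

Our first result concerns affine simulators, normal input and $\alpha\ne1/2$. We determine the minimax rate over all randomized adaptive procedures with the above design. It depends on $d$ and $r$ only through $d-r$. For $d-r\ge5$, the rate in Theorem 1 of HKK is optimal, including its logarithm. For $d-r=4$, exactly the logarithm can be removed. For $d-r\le3$, the exponent improves.

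Our second result concerns compact semialgebraic families of polynomials. Let $\Delta$ be the largest dimension of a set of simulators in the family whose outputs have the same moments. Then $\Delta+1$ evaluations per time point improve the exponent, however many coefficients the family has. An example shows that $\Delta$ evaluations need not suffice. It follows that for affine simulators with i.i.d. non-normal input coordinates, having a density and all moments, a single evaluation per time point improves the exponent in every dimension.

Our third result bounds this improvement. For affine simulators and certain smooth symmetric inputs, including logistic inputs when $\alpha\ne1/2$, the optimal exponent lies between
$$\frac p{2p+1}\Big(1+\frac{2p}d\Big)\quad\text{and}\quad\frac p{2p+1}\Big(1+\frac{4p+o(1)}d\Big)$$
as $d\to\infty$ with $r$ fixed.

### 1.2. Discussion of related results

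Surrogate-based quantile estimates without a time parameter are studied by Enss et al. (2016) and Kohler et al. (2018). Sampling in a band around a level set of the surrogate is taken from the latter paper and from HKK. Lemma 2 below extends it to a list of surrogates, where a single evaluation must suffice and the correct member is unknown. For parameter-dependent expectations, Heinrich and Sindambiwe (1999) and Heinrich (2023) give upper and lower bounds, but they require smoothness of the integrand in the parameter. A bounded number of evaluations of an arbitrarily changing function also occurs in bandit optimization; see Agarwal, Dekel and Xiao (2010).

The proof of Theorem 1 reduces the simulation problem to regression with one-sided errors. Fast rates in that model are due to Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014) and, in supremum norm, Drees, Neumeyer and Selk (2019). The borderline location problem goes back to Woodroofe (1972).

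The special role of the normal law comes from the work of Marcinkiewicz (1939) on identically distributed linear forms. Matching many power sums, as in Theorem 3, is familiar from finite mixtures; see Heinrich and Kahn (2018). The Fourier estimate in that proof uses the method of Littman (1963). I know of no earlier minimax results for the present model, in which the inputs are chosen freely and only the output law is regular in time.

### 1.3. Outline

Section 2 states the assumptions and treats normal inputs. Section 3 treats polynomial simulators and non-normal inputs. Section 4 returns to (1.2). All proofs are in the Supplementary Material below.

## 2. Affine Simulators with Normal Input

We identify polynomials on $\mathbb R^d$ of degree at most $D$ with their coefficient vectors. Let $\Theta$ be a known compact set of such polynomials. We assume that $\Theta$ is semialgebraic, that is, a finite Boolean combination of sets defined by polynomial inequalities. Throughout, $Z$ has a density and finite moments of all orders.

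Let $\mathcal M$ be the class of measurable simulators that satisfy the following conditions.

**(A1)** $m(t,\cdot)\in\Theta$ for every $t\in[0,1]$.

**(A2)** Each $Y_t$ has a density that is at most $c_2$ on $\mathbb R$ and at least $c_1>0$ on $(q_t-\epsilon_0,q_t+\epsilon_0)$.

**(A3)** $|G_t(y)-G_{t'}(y)|\le C_0|t-t'|^p$ for all $t,t',y$, where $p\in(0,1]$ and $C_0>0$.

Conditions (A2) and (A3) are (2.1), (3.8) and (2.2) of HKK. We assume that $\mathcal M$ is nonempty. In all lower bounds, $c_1$ and $\epsilon_0$ are sufficiently small and $c_2$ is sufficiently large, depending on $\mu$ and $\alpha$.

The admissible procedures are as follows.

**(EST)** At each $t_k$, the procedure evaluates $m(t_k,\cdot)$ at no more than $r$ points of the support of $\mu$. It may randomize, visit and revisit the time points in any order, and base each choice on all earlier answers.

Define the minimax risk and its exponent by
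$$R_n=\inf_{\text{(EST)}}\ \sup_{m\in\mathcal M}\mathbf E\sup_{t\in[0,1]}|\hat q_t-q_t|,\qquad \gamma=\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}.$$
Plain sampling gives $\gamma\ge p/(2p+1)$. Constants in $\lesssim$ and $\asymp$ may depend on the class and on $r$, but not on $n$ or $m$. The affine family is
$$\Theta_{\rm aff}=\{z\mapsto a+\langle b,z\rangle:\ |a|\le1,\ 1/2\le|b|\le2\}.$$

**Theorem 1.** *Let $Z$ be standard normal, $\Theta=\Theta_{\rm aff}$, $\alpha\ne1/2$ and $r\ge1$. Put $\ell=d-r$. Then*
$$R_n\asymp\begin{cases}n^{-p},&\ell\le0,\\[2pt](\log n/n)^{2p/(2+\ell p)},&\ell=1,2,3,\\[2pt]n^{-p/(2p+1)},&\ell=4,\\[2pt](\log n/n)^{p/(2p+1)},&\ell\ge5.\end{cases}\tag{2.1}$$

**Remark 1.** The first estimate of HKK uses only the outputs of plain random sampling. For $\ell\ge5$, knowing that $m$ is affine and choosing every input adaptively improves its worst-case error by at most a constant factor.

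**Remark 2.** The cap on evaluations per time point is essential, since $d+1$ evaluations at one time point determine an affine simulator. The lower bounds do not conflict with Theorem 2 of HKK, which assumes an accurate surrogate.

## 3. Importance Sampling without a Given Surrogate

The output moments vary slowly, so they can be learned from neighboring time points. They confine the current simulator to a neighborhood of a set
$$F_\theta=\{\theta'\in\Theta:\ \mathbf E\,\theta'(Z)^j=\mathbf E\,\theta(Z)^j\text{ for all }j\ge1\}.$$
Each moment is a polynomial in the coefficients. By Hilbert's basis theorem there is a $j_0$, independent of $\theta$ and $\theta'$, such that the equations with $j\le j_0$ imply all the others. Hence $F_\theta$ is semialgebraic, and we may define
$$\Delta=\max_{\theta\in\Theta}\dim F_\theta .$$

**Theorem 2.** *(a) If $r\ge\Delta+1$, there is a $\lambda\in(0,1]$, depending only on $\Theta$ and $\mu$, such that*
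$$\gamma\ge\frac p{2p+1}+\frac{2\lambda p^2}{(2p+1)^2}.\tag{3.1}$$

*(b) Let $Z$ be uniform on the unit disc in $\mathbb R^2$, and let*
$$\Theta=\{z\mapsto\langle\omega,z\rangle+\tau(|z|^2-\langle\omega,z\rangle^2):\ |\omega|=1,\ 0\le\tau\le1/8\}.$$
*Then $\Delta=1$, and $\gamma=p/(2p+1)$ for $r=1$.*

**Remark 3.** In part (a), $\Delta$ evaluations reduce the possible simulators to a list of bounded length. The last evaluation performs importance sampling for the whole list at once. For $\lambda=1$, the right side of (3.1) is the exponent $p(4p+1)/(2p+1)^2$ of HKK.

**Corollary 1.** *Let $\Theta=\Theta_{\rm aff}$, $\alpha\ne1/2$ and $r\ge1$. Let the coordinates of $Z$ be i.i.d. with mean zero, variance one, a density and all moments. If $Z$ is normal and $d\ge r+4$, then $\gamma=p/(2p+1)$. In every other case, $\gamma>p/(2p+1)$.*

To quantify the improvement, we use one more assumption.

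**(A4)** The coordinates of $Z$ are i.i.d. with variance one. Their density $g$ is symmetric, positive and infinitely differentiable, and each derivative is bounded.

Let $\kappa_j$ be the $j$th cumulant of $g$, and let $q^0$ be its $\alpha$-quantile.

**Theorem 3.** *Let $\Theta=\Theta_{\rm aff}$ and $r\ge1$, and assume (A4).*

*(a) If $\kappa_2,\kappa_4,\dots,\kappa_{2d}$ are all nonzero, then*
$$\gamma\ge\frac p{2p+1}\Big(1+\frac{2p}d\Big).$$

*(b) If $g'(q^0)\ne0$ and $d_*:=\lfloor(d-3)/2\rfloor-r\ge2$, then*
$$R_n\gtrsim n^{-\frac p{2p+1}\left(1+\frac{2p}{d_*}\right)}.$$

**Remark 4.** The standardized logistic law satisfies (A4) and has positive even cumulants. It also has $g'(q^0)\ne0$ for $\alpha\ne1/2$. For this law and fixed $r$, Theorem 3 determines the gain $\gamma-p/(2p+1)$ within a factor $2+o(1)$ as $d\to\infty$. We do not determine the exact exponent.

## 4. Application to a Vibrating Structure

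Take $\Theta_{\rm aff}$, $p=1$, $\alpha=0.95$ and $r=3$. Table 1 lists the conclusions of Theorems 1 and 3.

*Table 1. Three evaluations per time point and $p=1$.*

| $d$ | Minimax rate, normal input | Lower bound on $\gamma$, logistic input |
|---|---|---|
| 4 | $(\log n/n)^{2/3}$ | $1/2$ |
| 5 | $(\log n/n)^{1/2}$ | $7/15$ |
| 6 | $(\log n/n)^{2/5}$ | $4/9$ |
| 7 | $n^{-1/3}$ | $3/7$ |
| $\ge8$ | $(\log n/n)^{1/3}$ | $(d+2)/(3d)$ |

In model (1.2), a choice of inputs therefore improves on the rate $(\log n/n)^{1/3}$ for up to three modes. With four or more modes it does not. If the same affine simulators receive logistic inputs and (A3) still holds, the rate can be improved for any number of modes.

## Supplementary Material

### S1. Preliminaries

Throughout, $n$ is large. "Blocks of length $h$" means a partition of $[0,1]$ into $\lceil1/h\rceil$ equal intervals.

Since $\Theta$ is compact, $q_t$ and each moment of $Y_t$ are uniformly bounded. We truncate all estimates to the range of $q_t$. Events of probability $O(1/n)$ can then be ignored in the upper bounds.

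Conditions (A2) and (A3) give
$$|q_t-q_{t'}|\lesssim|t-t'|^p.\tag{S.1}$$
For every $A$ we have $|G_t(y)-G_{t'}(y)|\lesssim\min\{|t-t'|^p,(1+|y|)^{-A}\}$. Integration against $j|y|^{j-1}$ yields, for each $j$ and each $p'\in(0,p)$,
$$|\mathbf EY_t^j-\mathbf EY_{t'}^j|\lesssim|t-t'|^{p'}.\tag{S.2}$$

*Pilot estimates.* Put $M(\theta)=(\mathbf E\,\theta(Z)^j)_{j\le j_0}$ and $\theta_t=m(t,\cdot)$. At each odd $k$, evaluate $m(t_k,\cdot)$ at an independent copy of $Z$. On each block of length $n^{-1/(2p+1)}$, compute the empirical $\alpha$-quantile $\tilde q$ and the empirical moment vector $\tilde M$. For each fixed $u\in(0,p/(2p+1))$, with probability $1-O(1/n)$,
$$|\tilde q-q_t|\le n^{-u}\quad\text{and}\quad|\tilde M-M(\theta_t)|\le n^{-u}\tag{S.3}$$
for every block and every $t$ in it.

To see this, note that a block contains $N\asymp n^{2p/(2p+1)}$ observations. By the Marcinkiewicz–Zygmund inequality, a centered average of $N$ independent variables with bounded moments is $O(N^{-1/2})$ in every $L_v$, $v<\infty$. Apply this and Markov's inequality to the powers of the observations and to the indicators of $(-\infty,q\pm n^{-u}/2]$, where $q$ is the quantile at the midpoint. Then use (A2), (S.1) and (S.2). In particular, $\gamma\ge p/(2p+1)$.

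*Testing.* We use Le Cam's inequality: the average error probability of any test between densities $f_0$ and $f_1$ is at least $\frac14(\int\sqrt{f_0f_1})^2$. The integral is called the affinity.

### S2. Proof of Theorem 1

Let $\varepsilon$ be the right side of (2.1). Write $m(t,z)=a_t+\langle b_t,z\rangle$ and $\sigma_t=|b_t|$. With $\Phi$ the standard normal distribution function,
$$q_t=a_t+\Phi^{-1}(\alpha)\sigma_t.$$
Applying $\Phi^{-1}$ to $G_t(0)$ and $G_t(1)$ shows that $a_t/\sigma_t$ and $(1-a_t)/\sigma_t$ are uniformly $p$-Hölder. Hence so are $a_t$ and $\sigma_t$.

**Upper bound.** At odd $k$, evaluate $m(t_k,0)=a_{t_k}$. This determines $a_t$ within $O(n^{-p})$.

At even $k$, evaluate at the first $\min(r,d)$ rows of an independent Haar orthogonal matrix. Subtract $a_{t_{k-1}}$ from each answer, and let $T_k$ be the Euclidean norm of the resulting vector. Then
$$T_k=\sigma_{t_k}e^{-W_k}+O(n^{-p}),$$
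where the $W_k$ are i.i.d. If $\ell\le0$, then $W_k=0$ and we are done. Otherwise $e^{-2W_k}$ has the Beta$(r/2,\ell/2)$ law, so $W_k$ has density
$$f(w)=c\,e^{-rw}(1-e^{-2w})^{\ell/2-1}\qquad(w>0).\tag{S.4}$$

Take blocks of length $\varepsilon^{1/p}$. Each contains $N\asymp n\varepsilon^{1/p}$ even indices. If $\sigma$ is the value of $\sigma_t$ at the midpoint, then $T_k=\sigma e^{-W_k}+O(\varepsilon)$ on the block. It suffices to estimate $\sigma$ within $O(\varepsilon)$ with failure probability $O(n^{-2})$. Below, $A$ is a large constant.

*Case $\ell\le3$.* Here $N\varepsilon^{\ell/2}\asymp\log n$, so
$$\mathbf P(\min_kW_k>A\varepsilon)\le\exp(-cA^{\ell/2}\log n).$$
Use $\max_kT_k$.

*Case $\ell\ge5$.* Here $N\varepsilon^2\asymp\log n$. Use the average of $T_k/\mathbf Ee^{-W}$ and Hoeffding's inequality.

*Case $\ell=4$.* Here $N\varepsilon^2\asymp1$, and $f(w)\asymp w$ on $(0,2]$. Put $\delta=\sqrt\varepsilon$ and
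$$\psi(w)=\big(1/\max(w,\delta)-1\big)_+.$$
This function is nonincreasing, is at most $1/\delta$, and vanishes on $[1,\infty]$. For $|u|\le\delta$,
$$\mathbf E\psi(W+u)^2\lesssim\log n,\qquad|\mathbf E\psi(W+u)-\mathbf E\psi(W)|\gtrsim|u|\int_{2\delta}^{1/2}\frac{dw}w\asymp|u|\log n.$$
By Bernstein's inequality, with probability at least $1-2\exp(-cA^2\log n)$,
$$\frac1N\sum_k\psi(W_k+A\varepsilon)<\mathbf E\psi(W)<\frac1N\sum_k\psi(W_k-A\varepsilon).\tag{S.5}$$
Define
$$\hat\sigma=\inf\Big\{s>0:\ \frac1N\sum_k\psi(\log(s/T_k))\le\mathbf E\psi(W)\Big\}.$$
Let $s$ be close to $\sigma$. If $W_k\le2$, then $\log(s/T_k)=W_k+\log(s/\sigma)+O(\varepsilon)$. If $W_k>2$, the corresponding terms vanish both here and in (S.5). Monotonicity and (S.5) now give $|\log(\hat\sigma/\sigma)|\lesssim\varepsilon$.

**Lower bound.** A tent of height $cn^{-p}$ in $a_t$, supported in $(0,1/n)$, cannot be observed. This settles $\ell\le0$.

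Let $\ell\ge1$. Take blocks $I_j$ of length $h=c_3\varepsilon^{1/p}$, independent fair bits $\vartheta_j$, and independent uniform unit vectors $\omega_k$. Put $a_t=0$ and
$$\log\sigma_t=c_4\vartheta_j\operatorname{dist}(t,\partial I_j)^p\quad(t\in I_j),\qquad b_t=\sigma_t\,\omega_{\lceil nt\rceil}.$$
Since $G_t(y)=\Phi(y/\sigma_t)$, every such simulator lies in $\mathcal M$ when $c_4$ is small.

The function $m(t_k,\cdot)$ is linear. By Gram–Schmidt, we may therefore assume that the procedure uses exactly $r$ orthonormal directions at each $t_k$. Given $\vartheta$ and the earlier answers, the components of the $b_{t_k}$ orthogonal to the directions already used are independent and uniform on spheres. Thus, whatever directions are chosen, the answer vectors have the joint law of
$$V_k=\sigma_{t_k}(\omega_{k,1},\dots,\omega_{k,r}),\qquad k=1,\dots,n,$$
and the procedure can be simulated from these vectors. The direction of $V_k$ is uniform and independent of its length, and $\log|V_k|=\log\sigma_{t_k}-W_k$.

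By (S.4), on $(0,1]$ we have $\sqrt f\lesssim w^{\ell/4-1/2}$ and $|(\sqrt f)'|\lesssim w^{\ell/4-3/2}$. Both decay exponentially at infinity. Splitting the integral at $w=u$ gives, for small $u>0$,
$$\int_{\mathbb R}\Big(\sqrt{f(w+u)}-\sqrt{f(w)}\Big)^2dw\lesssim H(u):=\begin{cases}u^{\ell/2},&\ell\le3,\\u^2\log(1/u),&\ell=4,\\u^2,&\ell\ge5.\end{cases}$$
In every case, $n\varepsilon^{1/p}H(\varepsilon)\asymp\log n$. The affinity between the two laws of the data in one block is therefore at least $n^{-Cc_3}$, with $C$ independent of $c_3\le1$. For small $c_3$, the Bayes error for each $\vartheta_j$ is at least $n^{-1/8}$.

The blocks are independent, and there are at least $n^{1/4}$ of them. The probability of recovering all bits is thus at most $(1-n^{-1/8})^{n^{1/4}}$, which tends to zero. Since $\alpha\ne1/2$, the two possible quantiles at each midpoint differ by at least a constant times $\varepsilon$. Hence $R_n\gtrsim\varepsilon$. ∎

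### S3. Proofs of Theorem 2 and Corollary 1

We use four standard facts from Bochnak, Coste and Roy (1998).

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- The finite members of a semialgebraic family have bounded cardinality.
- If all fibers of a semialgebraic surjection have dimension at most (at least) $i$, then its domain has dimension at most (at least) $i$ plus that of its image.
- A bounded semialgebraic function on $(0,1]$ that tends to zero at $0$ is $O(\eta^\lambda)$ for some $\lambda>0$.

For $x=(x_1,\dots,x_\Delta)\in(\mathbb R^d)^\Delta$, let
$$S(\theta,x,\eta)=\{\theta'\in\Theta:\ |M(\theta')-M(\theta)|\le\eta,\ \ \theta'(x_i)=\theta(x_i)\text{ for }i\le\Delta\}.$$

**Lemma 1.** *There are integers $J,L$, constants $C>0$ and $\lambda\in(0,1]$, and tuples $x^1,\dots,x^L\in(\operatorname{supp}\mu)^\Delta$ with the following property. For all $\theta\in\Theta$ and $\eta\in(0,1]$, at least one of the sets $S(\theta,x^j,\eta)$ is covered by $J$ balls of radius $C\eta^\lambda$.*

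*Proof.* We first choose the tuples so that, for every $\theta$, some $S(\theta,x^j,0)$ is finite. If $\Delta=0$, the empty tuple works.

Let $\Delta\ge1$ and fix $\theta$. For $\theta'\ne\theta$, the zero set of $\theta'-\theta$ has dimension at most $d-1$. Hence
$$\{(\theta',x):\ \theta'\in S(\theta,x,0)\setminus\{\theta\}\}$$
has dimension at most $\Delta+\Delta(d-1)=d\Delta$. The set $B_\theta$ of those $x$ for which $S(\theta,x,0)$ is infinite therefore has dimension at most $d\Delta-1$.

Take $L=\dim\Theta+1$. The set of $(\theta,x^1,\dots,x^L)$ with every $x^j\in B_\theta$ has dimension less than $Ld\Delta$. Its projection to $\mathbb R^{Ld\Delta}$ is a Lebesgue null set. Since $\mu$ has a density, we can choose tuples in its support outside this projection.

Let $J$ bound the cardinalities of the finite sets $S(\theta,x^j,0)$. Let $\rho(\theta,j,\eta)$ be the infimum of the radii for which $J$ balls cover $S(\theta,x^j,\eta)$, and put
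$$\rho(\eta)=\sup_\theta\min_j\rho(\theta,j,\eta).$$
This function is bounded and semialgebraic, so it suffices to show that it tends to zero at $0$.

Let $\eta_i\to0$ and $\theta_i\to\theta$, and choose $j$ with $S(\theta,x^j,0)$ finite. Every accumulation point of a sequence $\theta_i'\in S(\theta_i,x^j,\eta_i)$ lies in that finite set. By compactness, $\rho(\theta_i,j,\eta_i)\to0$. Since every sequence in $\Theta$ has a convergent subsequence, $\rho(\eta)\to0$. ∎

**Lemma 2.** *Let functions $m_1,\dots,m_J$, numbers $\tilde q$ and $\beta>0$, and a set $K$ with $\mu(K^c)\le\beta$ be given. Let $\theta$ be an unknown function such that*

- *$\theta(Z)$ has a density bounded by $c_2$;*
- *the $\alpha$-quantile of $\theta(Z)$ is within $\beta$ of $\tilde q$;*
- *$\sup_K|\theta-m_{i_0}|\le\beta$ for some unknown $i_0$.*

*Then one randomized evaluation of $\theta$ in $\operatorname{supp}\mu$ yields a random function $\xi$ with*
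$$|\xi(y)|\le C\beta,\qquad\mathbf E\xi(y)=\mathbf P(\theta(Z)\le y)-\alpha\qquad(|y-\tilde q|\le2\beta),$$
*where $C$ depends only on $J$ and $c_2$.*

*Proof.* Put $A=5c_2+1$. Retain only the indices $i$ with
$$\mu(m_i\le\tilde q-3\beta)\ge\alpha-A\beta,\qquad\mu(m_i\le\tilde q+3\beta)\le\alpha+A\beta.$$
This requires no evaluation of $\theta$, and the three assumptions show that $i_0$ is retained. With $i$ ranging over the retained indices, let
$$W=K^c\cup\bigcup_i\{\tilde q-3\beta<m_i\le\tilde q+3\beta\},\qquad\chi(z)=\big(1_{\{m_i(z)\le\tilde q\}}\big)_i.$$
Then $\mu(W)\le(1+2AJ)\beta$. For $z\notin W$ and $|y-\tilde q|\le2\beta$,
$$1_{\{\theta(z)\le y\}}=\chi_{i_0}(z).\tag{S.6}$$

Let $E$ be the set of values that $\chi$ takes with positive probability outside $W$. For each $e\in E$, choose $z_e\in\operatorname{supp}\mu\setminus W$ with $\chi(z_e)=e$. The vector $\int_{W^c}\chi\,d\mu-\alpha\mathbf 1$ has norm $O(\beta)$ and lies in the span of $E\cup\{\mathbf 1\}$. There are only finitely many systems of zero-one vectors of length at most $J$. The solution of least norm to
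$$\int_{W^c}\chi\,d\mu-\alpha\mathbf 1=v_0\mathbf 1+\sum_{e\in E}v_e\,e\tag{S.7}$$
therefore satisfies $|v_0|+\sum_e|v_e|=O(\beta)$.

The signed measure $\nu=\mu|_W+\sum_ev_e\delta_{z_e}$ is known and has total variation $\|\nu\|=O(\beta)$. Coordinate $i_0$ of (S.7), together with (S.6), gives
$$\mathbf P(\theta(Z)\le y)-\alpha=v_0+\nu(\theta\le y).$$
The right side does not involve $i_0$. Draw $z$ from $|\nu|/\|\nu\|$ and set
$$\xi(y)=v_0+\|\nu\|\,\frac{d\nu}{d|\nu|}(z)\,1_{\{\theta(z)\le y\}}.$$
If $\nu=0$, take $\xi=v_0$. ∎

**Proof of Theorem 2(a).** Fix $0<u<p/(2p+1)$ and $0<v<\lambda u$, and put
$$\eta=n^{-u},\qquad\beta=n^{-v},\qquad\varepsilon=(\beta^2\log n/n)^{p/(2p+1)}.$$
Then $\eta\le\beta$ and $\varepsilon=o(\beta)$. Use the odd indices for the pilot estimates, and condition on pilot data satisfying (S.3).

Let $\rho=2C(2\eta)^\lambda$, with $C$ from Lemma 1. Let $K$ be a centered ball of radius $n^c$, with $c>0$ small. Polynomials whose coefficient vectors are within $\rho$ then differ by at most $\beta$ on $K$. Since $Z$ has all moments, $\mu(K^c)\le\beta$.

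At each even $k$, independently choose $j$ uniformly from $\{1,\dots,L\}$ and evaluate $m(t_k,\cdot)$ on the tuple $x^j$. Let $S_k$ be the set of $\theta'\in\Theta$ that reproduce these answers and satisfy $|M(\theta')-\tilde M|\le\eta$. Then
$$\theta_{t_k}\in S_k\subset S(\theta_{t_k},x^j,2\eta).$$
If $S_k$ is covered by $J$ balls of radius $\rho$ with rational centers, apply Lemma 2 to the first such list of centers in a fixed enumeration, and call the result $\xi_k$. Otherwise put $\xi_k=0$. At most $\Delta+1$ evaluations are used.

By Lemma 1, a cover exists with probability $\pi_k\ge1/L$. The $\xi_k$ are independent, and
$$|\xi_k(y)|\lesssim\beta,\qquad\mathbf E\xi_k(y)=\pi_k\big(G_{t_k}(y)-\alpha\big)\qquad(|y-\tilde q|\le2\beta).$$

Subdivide each pilot block into intervals of length of order $\varepsilon^{1/p}$. Each contains $N\asymp\beta^2\varepsilon^{-2}\log n$ even indices. On such an interval, let $\hat q$ be the smallest $y\in\tilde q+\varepsilon\mathbb Z$ with $|y-\tilde q|\le2\beta$ and $\sum_k\xi_k(y)\ge0$. If there is none, let $\hat q=\tilde q$.

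Let $q$ be the quantile at the midpoint of the interval, and let $A$ be large. If a grid point $y$ satisfies $|y-q|\ge A\varepsilon$, then by (A2) and (S.1) each $\mathbf E\xi_k(y)$ has the sign of $y-q$ and modulus at least $cA\varepsilon$. By Hoeffding's inequality, the sum has the same strict sign with probability at least $1-n^{-3}$. There are at most $n^2$ pairs of an interval and a grid point. Also, $|q-\tilde q|\le\beta$, so the grid extends beyond $q\pm(A+1)\varepsilon$. Hence $R_n\lesssim\varepsilon$.

This gives $\gamma\ge(1+2v)p/(2p+1)$. Letting $v\uparrow\lambda u$ and $u\uparrow p/(2p+1)$ proves (3.1). ∎

**Proof of Theorem 2(b).** The output has the law of $Z_1+\tau Z_2^2$, whose mean is $\tau/4$. Thus each $F_\theta$ is a closed curve, and $\Delta=1$.

This law has a density bounded by $2/\pi$, so its distribution function is Lipschitz in $\tau$. Let $q(\tau)$ be its $\alpha$-quantile. For small $\tau$, the density is bounded below near $q(0)$. Moreover,
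$$\mathbf P\big(q(0)-\tau Z_2^2<Z_1\le q(0)\big)\gtrsim\tau,$$
which implies $q(\tau)-q(0)\gtrsim\tau$.

Let $h=n^{-1/(2p+1)}$. Compare $\tau_t=0$ with $\tau_t=c\,(\min(t,h-t))_+^p$. In both cases, use independent uniform directions $\omega_{\lceil nt\rceil}$. For small $c$, all these simulators lie in $\mathcal M$.

An evaluation at $z=0$ is uninformative. An evaluation at $z\ne0$, divided by $|z|$, equals
$$T=U+s(1-U^2),\qquad s=\tau_{t_k}|z|,$$
where $U$ has the arcsine law on $[-1,1]$ given the past. The map $U\mapsto T$ is an increasing bijection of $[-1,1]$, and
$$1-T^2=(1-U^2)\big(1-s(1+U)\big)\big(1+s(1-U)\big).$$
The density of $T$ relative to the arcsine law is therefore
$$\frac{\sqrt{(1-s(1+U))(1+s(1-U))}}{1-2sU}=1+O(s).$$
Each evaluation thus contributes $O(\tau_{t_k}^2)$ to the Kullback–Leibler divergence. By the chain rule, the total is $O(c^2nh^{2p+1})=O(c^2)$. The quantiles at $t=h/2$ differ by at least a constant times $h^p$. Pinsker's inequality gives $R_n\gtrsim n^{-p/(2p+1)}$, and (S.3) gives the matching exponent. ∎

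**Proof of Corollary 1.** The normal case follows from Theorem 1. Suppose that $Z_1$ is not normal.

We use two classical results (see Lukacs, 1970). By Cramér's theorem, a sum of two independent variables is normal only if both are. By Marcinkiewicz's theorem, a law with all moments and only finitely many nonzero cumulants is normal or degenerate. Apply them to the difference of two independent copies of $Z_1$, whose odd cumulants vanish. It follows that infinitely many even cumulants $\kappa_{2j}$ of $Z_1$ are nonzero.

The variable $a+\langle b,Z\rangle$ has mean $a$ and cumulants $\kappa_{2j}\sum_ib_i^{2j}$. Its moments thus determine $\sum_ib_i^{2j}$ for infinitely many $j$. By successive comparison of the largest terms, they determine $b$ up to signs and order. Hence $\Delta=0$, and Theorem 2(a) applies. ∎

### S4. Proof of Theorem 3

Write $P_j(b)=\sum_ib_i^{2j}$.

**Proof of (a).** Let $P=(P_1,\dots,P_d)$ and $F(b,y)=\mathbf P(\langle b,Z\rangle\le y)$. Conditioning on all coordinates except one with $b_i\ne0$ shows that $F$ is smooth on $\{b\ne0\}\times\mathbb R$. It is invariant under signed permutations of $b$.

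By Schwarz (1975), a smooth function invariant under a finite orthogonal group is a smooth function of any finite set of generators of the invariant polynomials. Here the generators are $P_1,\dots,P_d$ and $y$. After a radial cutoff near $b=0$, we obtain
$$|F(b,y)-F(b',y)|\lesssim|P(b)-P(b')|\tag{S.8}$$
for $1/2\le|b|,|b'|\le2$ and bounded $y$.

It therefore suffices to estimate $a_t$ and $P(b_t)$. Given such estimates, choose a member of $\Theta_{\rm aff}$ that fits them best and report its quantile. By (S.8) and (A2), the order of the error is preserved.

Fix $p'\in(0,p)$. By (S.2) and the assumption on the cumulants, $a_t$ and $P(b_t)$ are $p'$-Hölder. Let $x_{t,1}\le\dots\le x_{t,d}$ be the ordered squares of the coordinates of $b_t$. By Newton's identities, the coefficients of $\prod_i(x-x_{t,i})$ are $p'$-Hölder. If the bounded coefficients of two monic polynomials of degree $d$ differ by at most $\delta$, their roots can be matched within $O(\delta^{1/d})$ (Ostrowski, 1966, Appendix A). For real roots the ordered matching is optimal, so
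$$|x_{t,i}-x_{t',i}|\lesssim|t-t'|^{p'/d}.\tag{S.9}$$

For $k\equiv1\pmod3$, evaluate at zero. This determines $a_t$ within $O(n^{-p'})$. For every other $k$, evaluate at a uniformly chosen coordinate vector, subtract the latest intercept, and square. The result is
$$V_k=x_{t_k,I_k}+O(n^{-p'}),$$
with independent $I_k$ uniform on $\{1,\dots,d\}$.

Take short blocks of length $(\log n)^2/n$. In each, let $\tilde x_i$ be the empirical quantile of level $(i-\frac12)/d$ of the $V_k$ with $k\equiv2\pmod 3$. With probability $1-O(1/n)$, in every short block, the empirical distribution function of the corresponding $I_k$ is within $1/(4d)$ of its expectation. On this event, (S.9) gives
$$|\tilde x_i-x_{t,i}|\le\beta:=C\big((\log n)^2/n\big)^{p'/d}$$
throughout the short block. Condition on data for which this holds.

For $x\in\bigcup_i[\tilde x_i-2\beta,\tilde x_i+2\beta]$, let $\pi(x)$ be the left endpoint of the component of this union that contains $x$. Then $|x-\pi(x)|\le4d\beta$ and $\pi(V_k)=\pi(\tilde x_{I_k})$. For $k\equiv0\pmod3$ and $j\le d$, put
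$$\xi_{k,j}=\sum_{i=1}^d\pi(\tilde x_i)^j+d\big(V_k^j-\pi(V_k)^j\big).$$
These variables are independent over $k$. Each ranges over an interval of length $O(\beta)$ and has mean $P_j(b_{t_k})+O(n^{-p'})$.

Average them over blocks of length $h=(\beta^2\log n/n)^{1/(2p'+1)}$, for which $nh\to\infty$. By Hoeffding's inequality, with probability $1-O(1/n)$ the uniform error is of order at most
$$h^{p'}+\beta\sqrt{\frac{\log n}{nh}}\asymp\Big(\frac{\beta^2\log n}n\Big)^{p'/(2p'+1)}.$$
Thus $\gamma\ge p'(1+2p'/d)/(2p'+1)$. Let $p'\uparrow p$. ∎

For part (b), we need a random vector whose first power sums are constant but whose $r$-dimensional projections all have smooth densities.

**Lemma 3.** *Let $d_*\ge2$. There are a closed ball $B$, a smooth map $\Gamma:B\to\mathbb R^{d-1}\setminus\{0\}$ and a random point $w\in B$ such that $P_j\circ\Gamma$ is constant for $1\le j<d_*$, and*
$$\big|\mathbf Ee^{i\langle\xi,\Gamma(w)\rangle}\big|\lesssim(1+|\xi|)^{-r-5/2}\qquad(\xi\in\mathbb R^{d-1}).\tag{S.10}$$

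*Proof.* Fix a point of $\mathbb R^{d-1}$ with distinct positive coordinates. By the Vandermonde determinant, the gradients of $P_1,\dots,P_{d_*-1}$ are independent there. Let $\Gamma$ parametrize a piece of their common level set on which the coordinates remain distinct and positive. Give $w$ a smooth density supported in the interior of $B$.

Let $u$ be a unit vector, and suppose that $z$ is a critical point of $\langle u,\cdot\rangle$ on this manifold. Then $u=\nabla\Psi(z)$ for a nonzero linear combination $\Psi$ of $P_1,\dots,P_{d_*-1}$. The Hessian at the critical point is the restriction of $-\nabla^2\Psi(z)$ to the tangent space. With $x_i=z_i^2$, it is, up to sign,
$$\mathcal B(v,v')=\sum_iR(x_i)\,v_iv_i',$$
where $R$ is a nonzero polynomial of degree at most $d_*-2$.

Put $\Pi(x)=\prod_{i=1}^{d-1}(x-x_i)$. For a polynomial $S$, define
$$v(S)_i=\frac{S(x_i)}{z_i\,\Pi'(x_i)}.$$
Lagrange interpolation gives $\sum_iT(x_i)/\Pi'(x_i)=0$ whenever $\deg T\le d-3$. Hence $v(S)$ is tangent if $\deg S\le d-1-d_*$.

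If $S\ne0$ and $\deg S\le d+1-2d_*$, then $v(S)$ and $v(RS)$ are both tangent, and
$$\mathcal B\big(v(S),v(RS)\big)=\sum_i\frac{(RS)(x_i)^2}{x_i\,\Pi'(x_i)^2}>0.$$
So the kernel of $\mathcal B$ meets a subspace of dimension $d+2-2d_*$ only in zero. The rank of $\mathcal B$ is therefore at least $d+2-2d_*\ge2r+5$.

Near each pair $(u,w)$, then, the phase $\langle u,\Gamma(\cdot)\rangle$ either has a nonzero gradient or has a nondegenerate Hessian in $2r+5$ suitable linear coordinates. In the first case, integration by parts gives decay of every order. In the second, integrate in these coordinates first. A nondegenerate phase in $2r+5$ variables gives decay $|\xi|^{-(2r+5)/2}$, locally uniformly in the other variables and in $u$ (Stein, 1993, Chapter VIII). Compactness and a partition of unity give (S.10). ∎

**Proof of (b).** *Step 1: two families of simulators.* For small constants $c_5,c_6>0$, put
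$$s^{2d_*}=c_5n^{-p},\qquad h=(s^4/n)^{1/(2p+1)}.$$
Since $d_*\ge2$, we have $nh\to\infty$. The claimed lower bound is of order $h^p$.

Let $w_0,\dots,w_n$ be independent copies of $w$ from Lemma 3. Let $e_0,\dots,e_n$ be further independent vectors with a common smooth density supported in the ball of radius $1/n$ in $\mathbb R^{d-1}$. Interpolate both sequences linearly between the points $k/n$ to obtain $w(t)$ and $e(t)$. Put $\zeta_t=\Gamma(w(t))+e(t)$ and
$$m(t,z)=z_d+s\,\sigma_t\,\langle\zeta_t,z'\rangle,\qquad z'=(z_1,\dots,z_{d-1}).$$
The two hypotheses are
$$\sigma_t=1\qquad\text{and}\qquad\sigma_t=1+c_6s^{-2}(\min(t,h-t))_+^p.$$
Under the second, $0\le\sigma_t-1\le c_6(nh)^{-1/2}$, and so
$$\sum_k(\sigma_{t_k}-1)^2\le c_6^2.\tag{S.11}$$

*Step 2: membership in $\mathcal M$.* Let $G$ be the distribution function of $g$, and put $H(b,y)=\mathbf E\,G(y-\langle b,Z'\rangle)$. Then $G_t(y)=H(s\sigma_t\zeta_t,y)$. Each derivative of $H$ in $b$ is bounded uniformly in $y$, and $\nabla_bH(0,y)=0$.

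The Taylor polynomial of $H$ at $b=0$ of degree $2d_*-1$ depends on $b$ only through the moments of $\langle b,Z'\rangle$ of order below $2d_*$. The odd cumulants vanish by symmetry, so these moments are functions of $P_1(b),\dots,P_{d_*-1}(b)$. The Taylor polynomial is thus constant on every dilate of $\Gamma(B)$. The remainder has gradient $O(|b|^{2d_*-1})$.

It follows that the derivatives of $H(s\sigma(\Gamma(w)+e),y)$ are $O(s^2)$ in $\sigma$ and $e$, and $O(s^{2d_*}+s^2/n)$ in $w$. Since
$$|w(t)-w(t')|\lesssim n^p|t-t'|^p,\qquad|e(t)-e(t')|\lesssim|t-t'|,$$
we obtain
$$|G_t(y)-G_{t'}(y)|\lesssim(c_5+c_6+o(1))\,|t-t'|^p.$$
So (A3) holds for small $c_5$ and $c_6$. Condition (A1) is clear. Condition (A2) holds because the output densities converge uniformly to $g$.

*Step 3: separation.* By the implicit function theorem, the solution $Q(b)$ of $H(b,Q(b))=\alpha$ is smooth near zero, and
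$$\nabla Q(b)=-\frac{g'(q^0)}{g(q^0)}\,b+O(|b|^2).$$
For fixed $(w,e)$, the quantiles at $t=h/2$ under the two hypotheses therefore differ by at least a constant times $s^2(\sigma_{h/2}-1)\asymp h^p$. By Step 2 and (A2), changing $(w,e)$ moves either quantile by only $O(n^{-p})=o(h^p)$. The two sets of possible quantiles are thus separated by a constant times $h^p$.

*Step 4: projections.* Let $U$ be an $r\times(d-1)$ matrix with orthonormal rows, and let $f_U^\sigma$ be the density of $\sigma U\zeta_{t_k}$. Adding $e_k$ preserves (S.10). Fourier inversion in $\mathbb R^r$ shows that $f_U^1$ and its second derivatives are bounded, uniformly in $U$ and $n$.

A nonnegative function $f$ on $\mathbb R^r$ satisfies $|\nabla f|^2\le2f\sup\|\nabla^2f\|$. Hence $\sqrt{f_U^1}$ is uniformly Lipschitz. Its support lies in a fixed ball, and $f_U^\sigma(y)=\sigma^{-r}f_U^1(y/\sigma)$. With $\phi$ the standard normal density on $\mathbb R^r$, we conclude that
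$$\Big(\sqrt{f_U^\sigma(y)}-\sqrt{f_U^1(y)}\Big)^2\le C(\sigma-1)^2\phi(y)\tag{S.12}$$
for all $U$, all $y$ and all $\sigma\in[1,2]$.

*Step 5: adaptive procedures.* Fix the internal randomization of the procedure. An evaluation at $t_k$ reveals a linear functional of $\sigma_{t_k}\zeta_{t_k}$. As before, we may assume that exactly $r$ orthonormal directions are used. Let $y=(y_k)\in\mathbb R^{nr}$ collect the answers, and let $U_k=U_k(y)$ collect the directions used at $t_k$.

View the $n$ unknown vectors as one vector in $\mathbb R^{n(d-1)}$, which has a product density. Each query direction is orthogonal to the earlier ones and is determined by the earlier answers. Applying Fubini's theorem once for each query shows that the density of $y$ is the integral of the product density over the affine subspace consistent with $y$. This integral equals
$$\prod_kf_{U_k}^{\sigma_{t_k}}(y_k).\tag{S.13}$$

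Let $f_k$ and $f_k'$ be the factors in (S.13) under the two hypotheses, and put $\bar f_k=(f_k+f_k')/2$. With $\sigma$ from the second hypothesis, (S.12) gives
$$0\le\bar f_k-\sqrt{f_kf_k'}\le C(\sigma_{t_k}-1)^2\phi(y_k).$$
Therefore
$$\prod_k\sqrt{f_kf_k'}\ \ge\ \prod_k\bar f_k-C\sum_k(\sigma_{t_k}-1)^2\,\phi(y_k)\prod_{i\ne k}\bar f_i.$$

By the argument for (S.13), $\prod_k\bar f_k$ is the density of the answers when each vector is drawn independently from the equal mixture of its two laws. Likewise, $\phi(y_k)\prod_{i\ne k}\bar f_i$ is the density of the answers when the $k$th vector is replaced by a standard normal one. All these functions integrate to one.

By (S.11), the affinity between the hypotheses is at least $1-Cc_6^2$, which exceeds $1/2$ for small $c_6$. Le Cam's inequality and Step 3 give $R_n\gtrsim h^p$. ∎
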